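# A Control Variate Proof of Optimal Norm Coupling for Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features estimate a kernel by Monte Carlo, and their variance depends on how the random frequencies are coupled. Reid, Markou, Choromanski, Turner and Weller proved that the negative monotone coupling of two orthogonal frequencies' norms is optimal for random Laplace features. They also proved that, for random Fourier features, it beats any other given coupling at small distances. We prove both statements in about half a page. After subtracting a control variate, optimality and uniqueness follow together from the sign of one derivative. No theorem from optimal transport or rearrangement theory is used. The argument makes 'small' explicit, and we show separately that the threshold must depend on the competing coupling.

## 1 Introduction

Random features (RFs) make kernel methods scalable by replacing each kernel evaluation with an average over random frequencies. Two standard choices for the Gaussian kernel are *random Fourier features* (RFFs; Rahimi and Recht, 2007) and *random Laplace features* (RLFs; Yang et al., 2014; Choromanski et al., 2020).

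**Variance reduction for RFs.** Unbiasedness constrains only the marginal law of each frequency, so the joint law can be chosen to reduce variance. Yu et al. (2016) made the directions orthogonal. Reid et al. (2024) then treated the coupling of the *norms* as an optimal transport (OT) problem. Their main theorem (Thm. 3.2) concerns two frequencies, and says that the norms should sit at opposite quantiles.

**Limitations of previous proofs.** Reid et al. start from an optimal plan, whose existence is a compactness result. They quote the theorem that its support is $c$-monotone, and identify the plan by measuring quadrants. For RFFs they then bound a Taylor remainder using the solution of a second OT problem, a maximisation.

The RLF statement is also an instance of the classical inequality for supermodular costs (Lorentz, 1953; Cambanis et al., 1976; Tchen, 1980), surveyed by Puccetti and Wang (2015). The shortest version of that route known to us writes each mixed moment as a double integral of a joint survival function. It then applies the Fréchet–Hoeffding bound and checks that the bound is attained. The RFF statement needs *strict* inequality, so one must also analyse the equality case and recover the coupling from its survival function. Both routes thus reason about the joint law. *Can a single inequality between real numbers do the job instead?*

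**Control variates.** A function of one norm has the same mean under every coupling, so subtracting it from the cost does not affect comparisons. We choose it so that the negative monotone coupling wins on every sample.

This device is not ours. The control variate is a Kantorovich potential, found by integrating the usual first-order condition (Galichon, 2016, Ch. 4; Galichon and Henry, 2026, Eq. 1.3). It is the wage function of assignment models (Sattinger, 1993), and we check it as in the calculus proof of Young's inequality. The idea that the fourth-order term decides the RFF comparison is due to Reid et al.

**Our contributions.**

1. We give a short, self-contained proof of the whole theorem, with uniqueness for RLFs and an explicit threshold for RFFs (**Sec. 3.1**). Both cases are read off from one power series with coefficients in $[0,1]$.
2. We recover the cost functions from the estimator variances using only Gaussian moments, so no lemma of Reid et al. is assumed (**Sec. 3.1**).
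3. We show that no RFF threshold works for all competing couplings at once (**Sec. 3.2**).

The main text states the results and outlines the arguments. App. A is the complete proof of the theorem. Apps B and C prove the two supplements, and App. A uses neither.

## 2 Preliminaries

**The OT problem.** Fix $d\ge2$ and datapoints $\boldsymbol x,\boldsymbol y\in\mathbb R^d$. Put $z=\|\boldsymbol x-\boldsymbol y\|_2$ and $v=\|\boldsymbol x+\boldsymbol y\|_2$. Let $\Lambda_2(\chi_d)$ be the set of joint laws of norms $(\omega_1,\omega_2)$ with both marginals $\chi_d$. Reid et al. ask for the $\mu\in\Lambda_2(\chi_d)$ that minimises

$$
\mathcal I_\lambda(\mu)=\mathbb E_\mu\sum_{n=0}^\infty\frac{\lambda^n(\omega_1^2+\omega_2^2)^n}{4^n\,n!\,\Gamma(n+\frac d2)},
\qquad
\lambda=\begin{cases}v^2&\text{for RLFs,}\\-z^2&\text{for RFFs.}\end{cases}
\tag{1}
$$

We have dropped a factor of 2 that comes from counting ordered pairs. At $\lambda=0$ all couplings tie.

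**The negative monotone coupling.** Let $\mu_{\rm NM}$ be the coupling under which $F_{\chi_d}(\omega_1)+F_{\chi_d}(\omega_2)=1$, where $F_{\chi_d}$ is the distribution function of $\chi_d$. We work with the squared norms $X=\omega_1^2$ and $Y=\omega_2^2$. Their distribution function $F$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$. Therefore

$$
T(a)=F^{-1}(1-F(a))
$$

is continuous, strictly decreasing and its own inverse. It preserves $\chi_d^2$ because $1-F(X)$ is uniform. In this notation, $\mu=\mu_{\rm NM}$ exactly when $Y=T(X)$ almost surely.

## 3 Random Fourier features and random Laplace features

**RFFs and RLFs.** Let $\boldsymbol\theta_1,\boldsymbol\theta_2$ be the first two columns of a uniformly random orthogonal matrix, independent of the norms. Set $\boldsymbol\omega_i=\omega_i\boldsymbol\theta_i$. Each $\boldsymbol\omega_i$ is standard Gaussian, so

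$$
\widehat k_{\rm RFF}=\frac12\sum_{i=1}^2\cos\big(\boldsymbol\omega_i^\top(\boldsymbol x-\boldsymbol y)\big),
\qquad
\widehat k_{\rm RLF}=\frac{e^{-\|\boldsymbol x\|^2-\|\boldsymbol y\|^2}}2\sum_{i=1}^2e^{\boldsymbol\omega_i^\top(\boldsymbol x+\boldsymbol y)}
$$

are unbiased estimators of the Gaussian kernel $e^{-z^2/2}$ under every coupling.

### 3.1 Solving the OT problem with one derivative

The following is Thm. 3.2 of Reid et al., with the quantifiers that they specify in their Lemma A.6. The formula for $\delta$ is an addition.

**Theorem 3.1 (Optimal coupling of two norms).** *Let $\mu\in\Lambda_2(\chi_d)$ be different from $\mu_{\rm NM}$.*

1. *(RLFs.) For every $v>0$, $\ \mathcal I_{v^2}(\mu_{\rm NM})<\mathcal I_{v^2}(\mu)$.*
2. *(RFFs.) There is $\delta(\mu)>0$ such that $\mathcal I_{-z^2}(\mu_{\rm NM})<\mathcal I_{-z^2}(\mu)$ whenever $0<z\le\delta(\mu)$. One may take*

$$
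\delta(\mu)^2=\frac{\mathbb E_\mu[\omega_1^2\omega_2^2]-\mathbb E_{\mu_{\rm NM}}[\omega_1^2\omega_2^2]}{2d(d+2)}.
\tag{2}
$$

*Proof sketch.* For $n\ge2$, take $G$ with $G'(b)=n(T(b)+b)^{n-1}$. Then $(a+b)^n-G(b)$ has its unique minimum in $b$ at $T(a)$. Averaging shows that $\mu_{\rm NM}$ uniquely minimises $\mathbb E(X+Y)^n$. The cost gap is therefore a power series in $\lambda$ that starts at $\lambda^2$ and has positive coefficients. Such a series is positive for all $\lambda>0$ and for small $\lambda<0$. App. A gives the full proof. ∎

The theorem is about the cost in Eq. 1. The next lemma, a form of Lemma 3.1 of Reid et al., translates it into a statement about variance. We reprove it in App. B.

**Lemma 3.2 (Cost and variance).** *For each of the two estimators, $\operatorname{Var}(\widehat k)=\alpha+\beta\,\mathcal I_\lambda(\mu)$, where $\alpha$ and $\beta>0$ do not depend on $\mu$.*

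### 3.2 The threshold must depend on the coupling

One might hope for a single $\delta$ in part 2 that serves every $\mu$. That stronger statement is false.

**Proposition 3.3 (No uniform threshold for RFFs).** *For every $d\ge2$ and every $z>0$, some $\mu\in\Lambda_2(\chi_d)$ satisfies $\mathcal I_{-z^2}(\mu)<\mathcal I_{-z^2}(\mu_{\rm NM})$.*

*Proof sketch.* The RFF cost oscillates as a function of $X+Y$, and $X+T(X)$ is unbounded. So $\mu_{\rm NM}$ puts mass where the cost is strictly concave. Reshuffling the pairs there lowers the cost. See App. C. ∎

## 4 Discussion and outlook

**What has been removed.** The table compares the three routes.

| Step | Reid et al. (2024) | Fréchet–Hoeffding route | App. A |
|---|---|---|---|
| Optimality | Existence of a minimiser, $c$-monotonicity, measures of quadrants | Double integral for mixed moments, bound on the survival function, attainment | Sign of one derivative |
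| Strictness | Description of the support of every minimiser | Equality analysis, identification of the law | The same sign |
| RFF remainder | A second OT problem | Not addressed | Coefficients are at most 1 |

**Remaining questions.** By Prop. 3.3, the best RFF coupling at a fixed $z>0$ is never $\mu_{\rm NM}$, and we do not identify it. Nor do we treat three or more jointly coupled norms. Our argument verifies a candidate that is known in advance, so both problems would first need one.

## Appendix A: Proof of Thm. 3.1

Draw $(X,Y)$ under $\mu$ and put $Z=T(X)$. Then $(X,Z)$ has the law of the squared norms under $\mu_{\rm NM}$. Since $\mu\ne\mu_{\rm NM}$, we have $\mathbb P(Y\ne Z)>0$.

**Comparing moments.** Fix $n\ge2$ and define

$$
G(b)=n\int_1^b\big(T(t)+t\big)^{n-1}\,dt,\qquad b>0.
$$

For fixed $a>0$,

$$
\frac{d}{db}\Big[(a+b)^n-G(b)\Big]=n(a+b)^{n-1}-n\big(T(b)+b\big)^{n-1}.
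$$

This has the sign of $a-T(b)$, so it is negative for $b<T(a)$ and positive for $b>T(a)$. Hence

$$
(X+Y)^n-G(Y)\ \ge\ (X+Z)^n-G(Z),\qquad\text{strictly when }Y\ne Z.
$$

Monotonicity of $T$ gives $|G(Y)|\le n\big(1+Y+T(1)+T(Y)\big)^n$, which is integrable because $Y$ and $T(Y)$ are both $\chi^2_d$. As $Y$ and $Z$ have the same law, the $G$ terms cancel in expectation, leaving

$$
\mathbb E(X+Y)^n>\mathbb E(X+Z)^n\qquad(n\ge2).
\tag{3}
$$

**Summing the series.** The $\chi_d^2$ moments are $\mathbb EX^n=2^n\Gamma(n+\frac d2)/\Gamma(\frac d2)$, so Eq. 1 reads

$$
\Gamma(\tfrac d2)\,\mathcal I_\lambda(\mu)=\sum_{n=0}^\infty M_n(\mu)\frac{\lambda^n}{n!},
\qquad
M_n(\mu)=\frac{\mathbb E\big(\frac{X+Y}2\big)^n}{\mathbb EX^n}.
\tag{4}
$$

Convexity of $t\mapsto t^n$ gives $0\le M_n\le1$, which also justifies exchanging the sum and the expectation.

Let $\Delta_n=M_n(\mu)-M_n(\mu_{\rm NM})$. Then $\Delta_0=\Delta_1=0$, and Eq. 3 gives $0<\Delta_n\le1$ for $n\ge2$. Thus

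$$
\Gamma(\tfrac d2)\big(\mathcal I_\lambda(\mu)-\mathcal I_\lambda(\mu_{\rm NM})\big)=\Delta_2\frac{\lambda^2}2+\sum_{n\ge3}\Delta_n\frac{\lambda^n}{n!}.
$$

If $\lambda=v^2>0$, every term is positive, which proves part 1.

If $\lambda=-z^2$ with $0<z^2\le\Delta_2$, then $z\le1$, and the last sum has absolute value at most $(e-\frac52)z^6<\Delta_2z^4/2$. This proves part 2 with $\delta^2=\Delta_2$, which is Eq. 2 because $\mathbb EX^2=d(d+2)$. ∎

## Appendix B: Proof of Lemma 3.2

Reid et al. (2024) derive the costs from Bessel function formulas of Reid et al. (2023). We instead compare moments with those of a Gaussian vector, as Choromanski et al. (2020) do for independent norms.

Let $\boldsymbol\theta$ be uniform on the unit sphere and independent of $(X,Y)$. By orthogonality and rotation invariance, both vectors $\boldsymbol w_\pm=\boldsymbol\omega_1\pm\boldsymbol\omega_2$ have the law of $\sqrt{X+Y}\,\boldsymbol\theta$. The vector $\sqrt X\,\boldsymbol\theta$ is standard Gaussian. So for $\boldsymbol u\in\mathbb R^d$ with norm $u$,

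$$
\mathbb E(\boldsymbol w_\pm^\top\boldsymbol u)^{2n}
=\frac{\mathbb E(X+Y)^n}{\mathbb EX^n}\cdot\frac{(2n)!}{2^nn!}u^{2n}
=(2n)!\,M_n(\mu)\frac{u^{2n}}{n!}.
$$

Sum the series for $\cosh$ and $\cos$, which is allowed since $M_n\le1$. Symmetry of $\boldsymbol w_+$ and Eq. 4 give

$$
\mathbb E\,e^{\boldsymbol w_+^\top\boldsymbol u}=\mathbb E\cosh(\boldsymbol w_+^\top\boldsymbol u)=\Gamma(\tfrac d2)\,\mathcal I_{u^2}(\mu),
\qquad
\mathbb E\cos(\boldsymbol w_\pm^\top\boldsymbol u)=\Gamma(\tfrac d2)\,\mathcal I_{-u^2}(\mu).
$$

Now square the estimators, using $2\cos p\cos q=\cos(p+q)+\cos(p-q)$ for RFFs:

$$
\mathbb E\,\widehat k_{\rm RLF}^2=\tfrac12e^{-2\|\boldsymbol x\|^2-2\|\boldsymbol y\|^2}\Big(e^{2v^2}+\Gamma(\tfrac d2)\,\mathcal I_{v^2}(\mu)\Big),
$$

$$
\mathbb E\,\widehat k_{\rm RFF}^2=\tfrac14\big(1+e^{-2z^2}\big)+\tfrac12\Gamma(\tfrac d2)\,\mathcal I_{-z^2}(\mu).
$$

Subtracting the squared mean $e^{-z^2}$ proves the lemma. ∎

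## Appendix C: Proof of Prop. 3.3

**Finding a concave region.** By Eq. 1, $\mathcal I_{-z^2}(\mu)=\mathbb Ef(X+Y)$, where

$$
f(s)=\sum_{n\ge0}\frac{(-z^2s/4)^n}{n!\,\Gamma(n+\frac d2)}.
$$

Termwise differentiation gives $f''(s)=\frac{z^4}{16}(2/r)^\nu J_\nu(r)$, where $r=z\sqrt s$, $\nu=\frac d2+1$ and $J_\nu$ is the Bessel function of the first kind. For fixed $\nu$ (Watson, 1944, §7.21),

$$
J_\nu(r)=\sqrt{\tfrac2{\pi r}}\Big(\cos\big(r-\tfrac{\nu\pi}2-\tfrac\pi4\big)+o(1)\Big)\qquad\text{as }r\to\infty.
$$

So $f''$ is negative at arbitrarily large arguments. The function $a+T(a)$ is continuous and tends to infinity with $a$, so it takes every sufficiently large value. Hence $f''(a_0+T(a_0))<0$ for some $a_0$. By continuity, there is an open interval $A\subset(0,\infty)$ containing $a_0$ such that $f''(s+t)<0$ for all $s\in A$ and $t\in T(A)$.

**Reshuffling.** Let $X\sim\chi_d^2$. Independently, draw $X'$ from $\chi_d^2$ conditioned on $A$. Put $Y=T(X')$ if $X\in A$, and $Y=T(X)$ otherwise. Resampling within $A$ preserves $\chi_d^2$, as does $T$. So the law $\mu$ of $(\sqrt X,\sqrt Y)$ lies in $\Lambda_2(\chi_d)$.

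Given $X\in A$, the variables $X$ and $X'$ are independent and identically distributed. Symmetrising in them gives

$$
\mathcal I_{-z^2}(\mu)-\mathcal I_{-z^2}(\mu_{\rm NM})=\tfrac12\,\mathbb P(X\in A)\;\mathbb E\big[H(X,X')\mid X\in A\big],
$$

where

$$
H(a,a')=f(a+T(a'))+f(a'+T(a))-f(a+T(a))-f(a'+T(a')).
$$

The function $H$ is symmetric, and for $a<a'$ in $A$,

$$
H(a,a')=\int_a^{a'}\!\!\int_{T(a')}^{T(a)}f''(s+t)\,dt\,ds<0.
$$

Since $\mathbb P(X\in A)>0$ and $X\ne X'$ almost surely, $\mu$ has strictly lower cost than $\mu_{\rm NM}$. ∎
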